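# A Nonlinear Marchenko–Pastur Law for the Noise Reduction Model: How Much of the Version Space Percolates?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the noise reduction model, a unit vector in $\mathbb R^N$ must keep its overlap with each of $p\approx\alpha N$ random sources within a tolerance $k$. The solutions form a subset of projective space. We count the dimensions in which this subset percolates, that is, its mod 2 cohomological index. For i.i.d. source components of mean zero and variance one, we prove that this count divided by $N$ converges, for all $\alpha$ and $k$, to a continuous limit that does not depend on their distribution. More generally, the $N$ min-max values of any even continuous loss have a universal limit law, which is the Marchenko–Pastur law when the loss is quadratic. The proof transfers inequalities between eigenvalues of reweighted covariance matrices to these nonconvex problems. The limiting count is positive exactly below the known threshold for Lipschitz algorithms with Gaussian sources. We do not obtain a closed form for it.

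---

For a random least-squares cost on the sphere, the whole landscape is understood. Its critical values are $N$ eigenvalues, and they follow the Marchenko–Pastur law [1] whatever the distribution of the data. For other costs, the theory of disordered systems mostly describes ground states, volumes and averaged counts of critical points. Yet every even function on the sphere has $N$ min-max values, which record the levels at which its sublevel sets wrap around projective space in one more dimension. Gromov proposed to treat such values as a nonlinear spectrum [2], and a Weyl law is known for the area functional [3]. Here we prove the analogue of the Marchenko–Pastur law.

The question arises from the noise reduction model of van Mourik, Wong and Bollé [4]. Let $G$ be a $p\times N$ matrix whose rows $\xi^a$ describe the noise sources. A filter is a vector $x\in S^{N-1}$, its local fields are $h^a=\xi^a\cdot x$, and the *version space* is
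$$V(k)=\{x\in S^{N-1}:\ |h^a|<k\ \text{ for all } a\}.$$
Unlike the solution set of the usual perceptron [5], it is invariant under $x\to-x$. The authors of [4] asked whether it disappears by shrinking or in the manner of a percolation process, and studied this through the overlap of two typical solutions.

Rigorous work on spherical perceptrons now gives the free energy for bounded continuous potentials [6], its fluctuations in symmetric models [7], and the performance of message passing and Lipschitz algorithms [8,9]. Operator norms of $G$, which are extreme values of costs of this kind, are universal for some exponents and not for others [10]. Kent-Dobias computed averaged Euler characteristics for random equality constraints [11]. We know of no earlier limit theorem for the bulk of the min-max spectrum in these models.

The inversion symmetry allows percolation to be measured directly. For an open symmetric set $\Omega\subset S^{N-1}$, let $r(\Omega)$ be the rank of
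$$H_*(\Omega/\pm;\mathbb F_2)\longrightarrow H_*(\mathbb{RP}^{N-1};\mathbb F_2).$$
This is the Fadell–Rabinowitz index [12]. It counts giant cycles in the sense of homological percolation [13]. Thus $r\ge1$ means that a solution exists, $r\geq2$ that some solution can be deformed into its negative, and $r\ge j$ that the solutions carry a cycle homologous to $\mathbb{RP}^{j-1}$. For an even continuous function $F$ put
$$c_j(F)=\inf\{c:\ r(\{F<c\})\ge j\},\qquad j=1,\dots,N .$$
For a quadratic form these are the eigenvalues $\lambda_1\le\dots\le\lambda_N$. We consider the costs $F_\varphi(x)=p^{-1}\sum_a\varphi(h^a)$.

**Theorem 1.** *Let the entries of $G$ be i.i.d., with a fixed law of mean zero and variance one, and let $p/N\to\alpha\in(0,\infty)$.*

*(i) For every even continuous $\varphi:\mathbb R\to\mathbb R$, the measure $N^{-1}\sum_j\delta_{c_j(F_\varphi)}$ converges weakly, in probability, to a probability measure that depends only on $\alpha$ and $\varphi$.*

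*(ii) For every $k>0$, $r(V(k))/N$ converges in probability to a number $\mathcal R(\alpha,k)$ that depends only on $\alpha$ and $k$. It is nonincreasing and 1-Lipschitz in $\alpha$, and*
$$0\le\mathcal R(\alpha,k')-\mathcal R(\alpha,k)\le\frac{2\sqrt\alpha}{\pi}\ln\frac{k'}k\qquad(k<k').\tag{1}$$
*Moreover $\mathcal R(\alpha,0+)=(1-\alpha)_+$, and $k^2(1-\mathcal R(\alpha,k))\to1$ as $k\to\infty$.*

No convexity or growth condition is placed on $\varphi$. The choice $\varphi=|h|^q$ gives a limit law for the variational singular values of $G$ from $\ell_2$ to $\ell_q$. The critical population is not universal in this generality: for $\pm1$ sources and $k>1$, the coordinate vectors are solutions at every $\alpha$.

Theorem 1 comes from a deterministic principle. For a diagonal matrix $D$, let $\nu_D$ be the empirical law of its entries and put $M(D)=G^{\sf T}DG/p$. Call a sequence of matrices, with $N,p\to\infty$, *regular with spectral map $\rho$* if:

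- $p\le BN$ and $\|G\|^2\le Bp$ for some constant $B\ge1$;
- whenever the matrices $D$ are uniformly bounded and $\nu_D\to\nu$, the eigenvalue distribution of $M(D)$ tends to $\rho[\nu]$.

Write $q_\theta$ for the lower $\theta$-quantile of a law.

**Theorem 2.** *Let $G$ and $G'$ be regular sequences, of possibly different sizes, with spectral maps $\rho$ and $\rho'$. Suppose that $\theta,\theta'\in(0,1)$ satisfy $q_\theta(\rho[\nu])\le q_{\theta'}(\rho'[\nu])$ for all compactly supported $\nu$. Then, for every even continuous $\varphi$,*
$$\limsup c_j(F_\varphi)\le\liminf c_{j'}(F'_\varphi)$$
*whenever $\limsup j/N<\theta$ and $\liminf j'/N'>\theta'$.*

Finally we locate the edge of the law. Let $Z$ be a Brownian motion on some filtered space and $X_t=\int_0^t\sigma_s\,dZ_s$, with $\sigma\ge0$ progressively measurable. Define
$$e(\alpha,k)=\inf\Big\{\mathbb E(|X_1|-k)_+^2:\ \mathbb E(\sigma_t-1)^2\le\tfrac1\alpha\ \text{ for a.e. }t\in[0,1]\Big\},$$
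and $\alpha_*(k)=\sup\{\alpha:e(\alpha,k)=0\}$. This control problem is due to Montanari and Zhou [8] and to Huang, Sellke and Sun [9]. By [9, Theorem 1.16], $\alpha_*$ is the threshold for Lipschitz algorithms to satisfy Gaussian constraints with arbitrarily small mean square violation. (The filtration in [9] is generated by $Z$ and one uniform variable. This gives the same infimum, since step controls are dense and can be simulated from that variable.)

**Theorem 3.** *$\mathcal R(\alpha,k)>0$ if and only if $\alpha<\alpha_*(k)$. As $k\to\infty$, $\alpha_*(k)$ is of order $ke^{k^2/2}$.*

Several ingredients are borrowed. Growing the sphere from the origin under uniform control of the Hessian follows Subag [14]. Min-max values of generating functions are due to Chaperon, Sikorav and Viterbo [15]. The shift by $\pm\varepsilon$ below adapts the doubling of variables of Crandall and Lions [16], and Hamilton–Jacobi equations were used for nonconvex spin glasses by Mourrat [17].

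The proofs are given in four parts.

***1. Topological tools:***

*a) The index:* For a space with a free involution, $r$ is the least $i$ with $w^i=0$, where $w$ is the class of the double cover. This agrees with the definition above. We use the following standard properties [12]. An odd continuous map $\Omega\to\Omega'$ implies $r(\Omega)\le r(\Omega')$. For open sets, $r(\Omega\cup\Omega')\le r(\Omega)+r(\Omega')$. Also $r(S^{i-1})=i$, and $r(\Omega)\le d+1$ if $\Omega/\pm$ has the homotopy type of a $d$-dimensional complex.

In particular, if $|F-F'|\le\eta$ outside an open symmetric set of index at most $s$, then
$$c_j(F)\le c_{j+s}(F')+\eta.\tag{2}$$

**Lemma 1.** *(i) If every point of an open symmetric set $\Omega$ has at most $s$ fields with $|h^a|>k$, then $r(\Omega\cap\{|h|_\infty>k\})\le s$. Hence $r(\Omega)\le r(V(k'))+s$ for $k'>k$.*

*(ii) If $\|G\|_{\rm F}^2\le BpN$, then $r(\{|h|_\infty>L\})\le(BN+2p)/L$.*

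*Proof.* On $\Omega\cap\{|h|_\infty>k\}$, the vector with entries $\operatorname{sgn}(h^a)(|h^a|-k)_+$ is nonzero and has at most $s$ nonzero entries. Normalized in $\ell_1$, it gives an odd map into the $(s-1)$-skeleton of the cross-polytope. This proves (i).

The index of $\{|h|^2>Lp\}$ is the number of squared singular values of $G$ above $Lp$, which is at most $BN/L$. On $\{|h|^2<2Lp\}$, fewer than $2p/L$ fields exceed $L$ in absolute value. Now (ii) follows from (i). ∎

By (2) and Lemma 1(ii), changing $\varphi$ outside $[-L,L]$ shifts the indices $j$ by only $O(N/L)$. So it suffices to prove Theorems 1(i) and 2 for even $\varphi\in C_c^\infty$. Comparison with $\varphi=0$ also shows that $c_{\lceil\theta N\rceil}(F_\varphi)$ stays bounded for each $\theta\in(0,1)$.

*b) Auxiliary variables:* Let $P$ be $\mathbb{RP}^{N-1}$ or a point. On $P\times\mathbb R^d$ consider $W=Q+R$. Here $Q$ is a nondegenerate quadratic form on $\mathbb R^d$ with $\iota$ negative eigenvalues, and $R$ is smooth and bounded, with bounded first derivatives. We allow $d=0$.

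For large $L$, the homology of $(P\times\mathbb R^d,\{W<-L\})$ is that of $P$, shifted by $\iota$. Let $c_j(W)$ be the infimum of the levels $c$ for which the generator in degree $j-1+\iota$ is represented in $\{W<c\}$. When $P$ is a point we write $c(W)$. The following facts are standard [15].

- $c_j$ is 1-Lipschitz in $R$ for the supremum norm.
- If $R$ depends only on the point of $P$, then $c_j(W)=c_j(R)$. If it does not depend on that point, then every $c_j(W)$ equals $c(W)$.
- If $W$ is a Morse function, then $c_j(W)$ is its value at a critical point of Morse index $j-1+\iota$.

Call a critical point *$j$-relevant* if its Morse index is at most $j-1+\iota$ and its Morse index plus nullity is at least $j-1+\iota$.

**Lemma 2.** *Let $W_t=Q+R_t$, $t_0\le t\le t_1$, where $R$ is jointly smooth and bounded, with bounded first derivatives. If $\partial_tW_t\le\eta$ at all $j$-relevant critical points of every $W_t$, then $c_j(W_{t_1})\le c_j(W_{t_0})+\eta(t_1-t_0)$. The same holds with both inequalities reversed.*

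*Proof.* The critical points of all $W_t$, and of their small perturbations, lie in one compact set. Choose finitely many compactly supported smooth functions whose differentials span the cotangent spaces over this set. By the theorems of Sard and Fubini, they have arbitrarily small linear combinations $\ell$ such that $W_t+\ell$ is Morse for almost every $t$.

The function $t\mapsto c_j(W_t+\ell)$ is Lipschitz. Take a time at which it is differentiable and $W_t+\ell$ is Morse. At nearby times, the critical points lie on finitely many smooth branches. One branch of Morse index $j-1+\iota$ carries the value $c_j$ along a sequence of times tending to $t$. The derivative therefore equals $\partial_tW_t$ on this branch.

As $\ell\to0$, such points accumulate only at $j$-relevant critical points. Integrate in $t$ and let $\ell\to0$. ∎

***2. The comparison principle (proof of Theorem 2):*** We construct one finite-dimensional min-max problem, independent of $N$ and $N'$, whose value separates the two sides.

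Take a common $B$ for both sequences. Let $\mathcal P$ be the weakly compact set of laws on $\mathbb R$ with second moment at most $B$. For $|x|\le1$, the empirical law $\mu_x$ of the fields $Gx$ belongs to $\mathcal P$.

*a) Finitely many order parameters:*

**Lemma 3.** *Let $\varphi\in C_c^\infty$ be even, and let $\varepsilon,\eta>0$. There are smooth even functions $\chi_1,\dots,\chi_m$, with $\chi_l(0)=0$ and $\chi_l''$ compactly supported, and a vector $\psi\in\mathbb R^m$ with $|\psi|\le\|\varphi''\|_2$, having the following properties. Put*
$$Y(\mu)=\Big(\int\chi_l\,d\mu\Big)_{l\le m},\qquad f_v=\sum_lv_l\chi_l''.$$
*Then, for all $\mu,\mu'\in\mathcal P$:*

*(i) $|\int\varphi\,d\mu-\varphi(0)-\psi\cdot Y(\mu)|\le\eta$.*

*(ii) If $Y(\mu)-Y(\mu')=2\varepsilon v$, then the law of $f_v$ under $\mu$ is stochastically dominated by the law of $f_v+\eta$ under $\mu'$.*

*Proof.* Let $U_\mu(b)=\int(|h|-|b|)_+\,d\mu(h)$. This is a 1-Lipschitz function of $|b|$, and $0\le U_\mu(b)\le B/|b|$.

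The even function $f=(U_\mu-U_{\mu'})/\varepsilon$ satisfies $\varepsilon f''=2(\bar\mu-\bar\mu')$, where the bar denotes symmetrization. For every smooth increasing $\Psi$, integration by parts gives
$$\int\Psi(f)\,d(\mu-\mu')=-\frac\varepsilon2\int\Psi'(f)\,f'^{\,2}\,db\le0.\tag{3}$$
Hence the law of $f$ under $\mu$ is dominated by its law under $\mu'$.

Choose nonzero even functions $\beta_1,\dots,\beta_m\ge0$ in $C_c^\infty$ such that $\sum\beta_l\le1$, with equality on a long interval around $0$, and such that $|b|$ varies little on each support. Put $e_l=\beta_l/(\int\beta_l)^{1/2}$ and $Tg=\sum_l\langle e_l,g\rangle e_l$. By Cauchy–Schwarz, $\langle g,Tg\rangle\le\|g\|_2^2$. The bounds on $U_\mu$ allow us to make $\sup_{\mu\in\mathcal P}\|TU_\mu-U_\mu\|_\infty$ as small as we wish.

Set $\chi_l(h)=\int e_l(b)(|h|-|b|)_+\,db$ and $\psi_l=\frac12\langle e_l,\varphi''\rangle$. Then $\chi_l''=2e_l$ and $Y_l(\mu)=\langle e_l,U_\mu\rangle$. Statement (i) follows by comparing
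$$\int\varphi\,d\mu-\varphi(0)=\tfrac12\langle\varphi'',U_\mu\rangle\quad\text{with}\quad\psi\cdot Y(\mu)=\tfrac12\langle\varphi'',TU_\mu\rangle .$$
In (ii) we have $f_v=Tf$, which can be made uniformly within $\eta/2$ of $f$. So (ii) follows from (3). ∎

Write $Y(x)=Y(\mu_x)$. Then $Y(0)=0$, and
$$\nabla^2\big(v\cdot Y(x)\big)=M\big(\operatorname{diag}f_v(h^a)\big).\tag{4}$$

*b) A Hamiltonian:* Fix $\delta>0$ such that eventually $j\le(\theta-2\delta)N$ and $j'\ge(\theta'+2\delta)N'$. Put
$$\Lambda(\nu)=\frac1\delta\int_{\theta-\delta}^\theta q_s(\rho[\nu])\,ds .$$
By a diagonal argument, a spectral map is continuous on the laws supported in any fixed bounded interval. By compactness, the convergence in the definition of regularity is uniform over $D$ with entries in that interval. Consequently $\Lambda$ is continuous there, and uniformly in such $D$,
$$\begin{aligned}\lambda_i(M(D))&\le\Lambda(\nu_D)+o(1)&&\text{for } i\le(\theta-\delta)N,\\ \lambda_i(M'(D))&\ge\Lambda(\nu_D)-o(1)&&\text{for } i\ge(\theta'+\delta)N'.\end{aligned}\tag{5}$$
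For the second line, average the quantiles of $\rho'$ over $(\theta',\theta'+\delta)$ and use the hypothesis of the theorem.

Fix $\eta>0$, choose $\varepsilon\in(0,1)$ with $\varepsilon\|\varphi''\|_2^2\le\eta$, and apply Lemma 3. Constants in $O(\eta)$ will depend only on $B$. Define
$$H(\mu,v)=\tfrac12\Lambda(\text{law of }f_v\text{ under }\mu).$$
This function is continuous on $\mathcal P\times\mathbb R^m$, and $|H|\le C|v|$. Since $D\preceq D'+\eta$ implies $M(D)\preceq M(D')+B\eta$, Lemma 3(ii) gives
$$H(\mu,v)\le H(\mu',v)+B\eta\quad\text{if}\quad Y(\mu)-\varepsilon v=Y(\mu')+\varepsilon v.\tag{6}$$

The vector $Y(\mu)$ does not determine $H(\mu,v)$, but (6) lets us replace $H$ by a function of finitely many variables. For $L>C$ put
$$H_1(y,v)=\sup_{\mu\in\mathcal P,\,v'\in\mathbb R^m}\Big\{H(\mu,v')-L|y-Y(\mu)+\varepsilon v'|-L|v-v'|\Big\}.$$
This function is finite and Lipschitz, and $H_1(Y(\mu)-\varepsilon v,v)\ge H(\mu,v)$.

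For large $L$ we also have $H_1(Y(\mu')+\varepsilon v,v)\le H(\mu',v)+2B\eta$. To see this, we need
$$H(\mu,v')-H(\mu',v)\le2B\eta+L\Delta,\qquad\Delta=|Y(\mu')-Y(\mu)+\varepsilon(v+v')|+|v-v'| .$$
When $|v|+|v'|$ is large, this holds because $\Delta\ge\varepsilon(|v|+|v'|)-\operatorname{diam}Y(\mathcal P)$. In the remaining compact region, (6) shows that $\Delta$ is bounded away from zero wherever the left side is at least $2B\eta$.

Mollify $H_1$, and multiply it by a cutoff $\kappa(\cdot/L')$, where $\kappa\in C_c^\infty$ equals one near the origin. As $H_1$ is Lipschitz, the result $\tilde H\in C_c^\infty(\mathbb R^{2m})$ has gradient bounded by a constant $C_0$ independent of $L'\ge1$. Choosing $L'$ large, we obtain
$$\tilde H(Y(\mu)-\varepsilon v,v)+O(\eta)\ \ge\ H(\mu,v)\ \ge\ \tilde H(Y(\mu)+\varepsilon v,v)-O(\eta)\tag{7}$$
for all $\mu\in\mathcal P$ and $|v|\le|\psi|+C_0$.

*c) A discrete action:* For $t\in[0,1]$, $s\in[-\varepsilon,\varepsilon]$ and $y_0\in\mathbb R^m$, put $\tau=(1-t)/n$ and
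$$S_{t,s}(y_0;\zeta)=\psi\cdot y_n+\sum_{i=1}^n\Big[v_i\cdot(y_{i-1}-y_i)+\tau\tilde H(y_i,v_i)\Big]+\frac s2|v_1|^2,$$
where $\zeta=(y_1,v_1,\dots,y_n,v_n)\in\mathbb R^{2nm}$.

Introduce the coordinates $\hat v_i=v_i-\psi$, $\hat y_1=y_1-y_0-\frac s2(v_1+\psi)$, and $\hat y_i=y_i-y_{i-1}$ for $i\ge2$. Then
$$S_{t,s}=-\sum_i\hat v_i\cdot\hat y_i+\psi\cdot y_0+\frac s2|\psi|^2+\tau\sum_i\tilde H(y_i,v_i).\tag{8}$$
This has the form required in part 1b), with $\iota=nm$. At a critical point, the change of coordinates affects neither the Morse index nor the derivatives with respect to parameters. We may therefore compute these in the original coordinates.

With $v_{n+1}=\psi$, the equations $\nabla_\zeta S=0$ read
$$y_i-y_{i-1}=\tau\nabla_v\tilde H(y_i,v_i)+sv_1\mathbf 1_{i=1},\qquad v_{i+1}-v_i=-\tau\nabla_y\tilde H(y_i,v_i).$$
They give $|v_1|\le|\psi|+C_0$. They are also a discretization of Hamilton's equations: by Taylor's formula the first-order terms cancel, and $\tilde H(y_{i+1},v_{i+1})-\tilde H(y_i,v_i)=O(n^{-2})$. Fix $n$ so large that, whenever $\nabla_\zeta S=0$,
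$$\big|\partial_tS+\tilde H(y_0+sv_1,v_1)\big|\le\eta.\tag{9}$$

Let $C(s)=c(S_{0,s}(0;\cdot))$. Since $\partial_sS=|v_1|^2/2\ge0$, Lemma 2 gives
$$C(-\varepsilon)\le C(\varepsilon).\tag{10}$$
These two numbers do not depend on $N$ or $N'$.

*d) Growing the sphere:* On $\mathbb{RP}^{N-1}\times\mathbb R^{2nm}$ consider
$$W_t(\omega,\zeta)=S_{t,-\varepsilon}\big(Y(\sqrt t\,\omega);\zeta\big).$$
At $t=0$ it does not depend on $\omega$, so $c_j(W_0)=C(-\varepsilon)$. At $t=1$, (8) and Lemma 3(i) give $c_j(W_1)=c_j(F_\varphi)-\varphi(0)+O(\eta)$.

Take a critical point of $W_t$ with $t>0$, and put $x=\sqrt t\,\omega$. The action depends on $\omega$ only through $v_1\cdot Y(x)$. Thus $\nabla(v_1\cdot Y)(x)=\lambda x$ for some $\lambda$, and
$$\partial_tW_t=\partial_tS+\lambda/2 .$$
By (4), the Hessian of $W_t$ in the $\omega$-directions is the restriction of $t(M(D)-\lambda)$ to $x^\perp$, where $D=\operatorname{diag}f_{v_1}(h^a)$. These matrices $D$ are bounded independently of $N$.

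If the point is $j$-relevant, this restriction has at most $j-1+nm$ negative eigenvalues and at least $j-1-nm$ nonpositive ones. Hence
$$\lambda_{j-nm-1}(M(D))\le\lambda\le\lambda_{j+nm+1}(M(D)),\tag{11}$$
where an inequality is omitted if its index is out of range. For large $N$, the upper bound and (5) give $\lambda/2\le H(\mu_x,v_1)+\eta$. By (9) and the first inequality in (7), $\partial_tW_t\le O(\eta)$.

Apply Lemma 2 on $[t_0,1]$ and let $t_0\to0$. This yields
$$c_j(F_\varphi)-\varphi(0)\le C(-\varepsilon)+O(\eta).$$
Now repeat the argument for $G'$ and $j'$, with $s=+\varepsilon$. The lower bound in (11) and the second inequalities in (5) and (7) give $\partial_tW_t\ge-O(\eta)$. So, for large $N'$,
$$c_{j'}(F'_\varphi)-\varphi(0)\ge C(\varepsilon)-O(\eta).$$
By (10), and since $\eta$ is arbitrary, Theorem 2 follows. ∎

***3. The limit law (proof of Theorem 1):***

*a) Gaussian or bounded sources:* For deterministic diagonal $D$ with $\nu_D\to\nu$, the eigenvalue distribution of $M(D)$ converges to a law $\rho_\alpha[\nu]$ [1,18]. Let $g(z)=\int(z-u)^{-1}\rho_\alpha[\nu](du)$ and $\gamma=\alpha/g$. If $f$ has law $\nu$, then
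$$z=\frac\gamma\alpha+\mathbb E\,\frac{\gamma f}{\gamma-f}\qquad(\operatorname{Im}z>0).\tag{12}$$
We claim that for Gaussian or bounded entries, the sequence $G$ is almost surely regular with spectral map $\rho_\alpha$. The point is uniformity in $D$, for which we use concentration at speed $N^2$, as in [19].

For a suitable $B$, almost surely $G$ eventually lies in the convex set $\mathcal K=\{\|G\|^2\le Bp\}$ [20]. Fix an integer $l$ and a bound on $\|D\|$. On $\mathcal K$, with respect to the Frobenius norm, $\operatorname{Tr}M(D)^l$ has gradient $O(1)$ and Hessian $O(1/p)$. Thus $\operatorname{Tr}M(D)^l+C\|G\|_{\rm F}^2/p$ is convex and $O(1)$-Lipschitz on $\mathcal K$ for large $C$. It extends to such a function on all matrices.

By Gaussian concentration or Talagrand's convex concentration inequality [21], the extension deviates from its median by $\eta N$ with probability at most $C'e^{-c\eta^2N^2}$. A net of diagonal matrices of fixed mesh has $e^{O(N)}$ elements. So, almost surely, the deviation is $o(N)$ uniformly in $D$.

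We also have $\|G\|_{\rm F}^2/(pN)\to1$. Along any sequence with $\nu_D\to\nu$, the medians are identified by the convergence quoted above. Hence all moments converge, which proves the claim.

*b) Convergence and universality:* Apply Theorem 2 to two regular sequences with the same spectral map. For $\theta_1<\theta_2$ it gives
$$\limsup c_{\lceil\theta_1N\rceil}(F_\varphi)\le\liminf c_{\lceil\theta_2N'\rceil}(F'_\varphi).$$
Take $G'=G$. The upper and lower limits are finite monotone functions of $\theta$, so they agree outside a countable set. Thus the quantiles converge almost everywhere, which is weak convergence. Taking $G'\ne G$ shows that the limit depends only on $\varphi$ and the spectral map. This proves (i) for Gaussian or bounded entries.

For general entries write $G=\hat G+E$, where $\hat G$ is obtained by truncating, centering and rescaling. The entries of $E$ are i.i.d., with a second moment $\tau$ that can be made arbitrarily small. With high probability $\|E\|_{\rm F}^2\le2\tau pN$, and then $\{|Ex|^2>\sqrt\tau\,p\}$ has index at most $2\sqrt\tau N$. Outside this set, the costs for $G$ and $\hat G$ differ by at most $\|\varphi'\|_\infty\tau^{1/4}$. Statement (i) follows from (2).

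*c) Hard constraints:* Let $\varphi_k(h)=\min\{1,(|h|-k)_+\}$, and let $\mathcal R(\alpha,k)$ be the mass at $0$ of the limit law for $\varphi_k$. For $\eta>0$, the set $\{F_{\varphi_k}<\eta\}$ contains $V(k)$. For $0<\Delta<1$, each of its points has at most $\eta p/\Delta$ fields above $k+\Delta$ in absolute value. Apply Lemma 1(i) and let $\eta\to0$. In probability, we get
$$\limsup\frac{r(V(k))}N\le\mathcal R(\alpha,k)\le\liminf\frac{r(V(k'))}N\qquad(k<k').\tag{13}$$
So $\mathcal R$ is nondecreasing in $k$, and $r(V(k))/N$ converges wherever $\mathcal R$ is continuous. It remains to prove (1) and the other properties of $\mathcal R$. We may now take $G$ Gaussian.

*d) Absence of jumps:* In (12), put $\sigma=\gamma/(\gamma-f)$. Since $\gamma(\sigma-1)=f\sigma$, the equation becomes
$$z-\mathbb Ef|\sigma|^2=\gamma\Big(\frac1\alpha-\mathbb E|\sigma-1|^2\Big).\tag{14}$$
Both $z$ and $\gamma$ lie in the upper half-plane, so $\mathbb E|\sigma-1|^2<1/\alpha$. Equation (12) also gives $zg-1=\alpha\,\mathbb E(\sigma-1)$, and hence $|zg-1|\le\sqrt\alpha$.

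Now $zg-1$ is the Stieltjes transform of $u\,\rho_\alpha[\nu](du)$. Away from $0$, the law $\rho_\alpha[\nu]$ therefore has a density bounded by $\sqrt\alpha/(\pi|u|)$. For $b>1$ and $\delta=(2\sqrt\alpha/\pi)\ln b$, it follows that
$$b^2q_\theta(\rho_\alpha[\nu])\le q_{\theta+\delta}(\rho_\alpha[\nu])\qquad(0<\theta<1-\delta).$$
If $q_\theta\le0$, this inequality is trivial.

Thus Theorem 2 applies to the pair $bG$, $G$. It shows that the mass at $0$ for $\varphi_k$ and the matrix $bG$ is at least $\mathcal R(\alpha,k)-\delta$. By (13), applied to $bG$ and to $G$, the same mass is at most $\mathcal R(\alpha,k'/b)$ for every $k'>k$. This gives (1), and with it convergence for every $k>0$.

*e) The remaining properties:* Add $s$ sources. The old version space is covered by the new one and by the set on which the $s$ new fields do not all vanish. The latter has index at most $s$. So $\mathcal R$ is nonincreasing and 1-Lipschitz in $\alpha$.

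The set $V(k)$ contains the unit sphere of $\ker G$ and is contained in $\{|Gx|^2<k^2p\}$. The Marchenko–Pastur law gives $\mathcal R(\alpha,0+)=(1-\alpha)_+$.

For large $k$, recall that the singular values of an $s\times N$ Gaussian matrix lie within $\sqrt s+u$ of $\sqrt N$, except with probability $2e^{-u^2/2}$ [20]. Fix a small $\eta>0$.

- Let $s=\lceil(1+\eta)N/k^2\rceil$. For large $k$, a union bound shows that every set of $s$ rows has squared operator norm below $(1+\eta)N$. So no filter has $s$ fields above $k$ in absolute value. Lemma 1(i) gives $1-\mathcal R\le(1+\eta)/k^2$.
- Let $s=\lfloor(1-\eta)N/k^2\rfloor$. For large $k$, every unit vector in the span of the first $s$ rows violates a constraint. Projecting $V(k)$ onto the orthogonal complement of this span gives $r(V(k))\le N-s$.

This completes the proof of Theorem 1. ∎

***4. The edge (proof of Theorem 3):*** We take a regular Gaussian sequence, with $B\ge(1+\alpha^{-1/2})^2$.

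*a) The edge of the linear spectrum:* For a bounded random variable $f$ with law $\nu$, we claim that
$$\min\operatorname{supp}\rho_\alpha[\nu]=\inf\{\mathbb Ef\sigma^2:\ \sigma\ge0,\ \mathbb E(\sigma-1)^2\le1/\alpha\},\tag{15}$$
where $\sigma$ may be coupled to $f$ in any way.

For "$\ge$", note that $|\sigma|$ from (14) is admissible in (15). Taking imaginary parts in (14), and using $|g|^2\le|\operatorname{Im}g|/\operatorname{Im}z$, we obtain
$$\big|z-\mathbb Ef|\sigma|^2\big|=\frac{|g|\operatorname{Im}z}{|\operatorname{Im}g|}\le\Big(\frac{\operatorname{Im}z}{|\operatorname{Im}g|}\Big)^{1/2}.$$
For $\rho_\alpha[\nu]$-almost every $u$, the quantity $|\operatorname{Im}g|$ stays bounded away from zero as $z$ tends vertically to $u$. So $u$ is a limit of admissible values.

For "$\le$", we may assume by uniform approximation that $f$ takes finitely many values. For real $z$ below the support, $\gamma(z)$ is negative and continuous, and it tends to $-\infty$ with $z$. It cannot reach a pole of (12), so $\gamma<\min f$. Minimizing over $\sigma$ gives
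$$f\sigma^2-\gamma(\sigma-1)^2\ge\frac{\gamma f}{\gamma-f}.$$
By (12), $\mathbb Ef\sigma^2\ge z$ for every admissible $\sigma$. This proves (15).

*b) Below the threshold:* Let $\alpha<\alpha_*(k)$. Multiplying controls by a constant slightly below one shows that $e(\alpha,k_1)=0$ for some $k_1<k$.

Fix $\eta>0$. By mollification, choose a smooth even $\varphi$ with bounded second derivative and $0\le\varphi-(|h|-k_1)_+^2\le\eta$. Choose an admissible control with $\mathbb E\varphi(X_1)\le2\eta$. We may assume that $\sigma$ is continuous and bounded by some $K$. Indeed, truncation and averaging over a short preceding time interval preserve the constraint, with $\sigma=1$ at negative times, and change $X_1$ little in $L^2$.

Split $\varphi=\varphi_0+\varphi_1$ into even parts. Here $\varphi_0\in C_c^\infty$, while $\varphi_1\ge0$ vanishes on $[-L,L]$ and has $|\varphi_1''|\le C_1$, with $C_1$ independent of $L\ge1$. Take $L$ so large that $C_1K^2B/L^2\le\eta$. Apply Lemma 3 to $\varphi_0$, with $\varepsilon\|\varphi_0''\|_2^2\le\eta$.

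Let $y(t)$ be a smooth curve with $y(0)=0$ that is sufficiently close in $C^1$ to $t\mapsto Y(\text{law of }X_t)$. With $x=\sqrt t\,\omega$, put
$$W_t(\omega)=\frac{|Y(x)-y(t)|^2}{4\varepsilon}+F_{\varphi_1}(x),\qquad v=\frac{Y(x)-y(t)}{2\varepsilon}.$$
As in part 2d), at a $j$-relevant critical point we have
$$\partial_tW_t=\frac\lambda2-v\cdot y'(t),\qquad\lambda\le\lambda_{j+m+1}(M(D)),$$
where $D=\operatorname{diag}(f_v+\varphi_1'')(h^a)$. The shift by $m$ accounts for a term of rank at most $m$ in the Hessian.

By Itô's formula, $2v\cdot y'(t)=\mathbb Ef_v(X_t)\sigma_t^2+O(\eta)$. By Lemma 3(ii), we can couple $h\sim\mu_x$ with $(X_t,\sigma_t)$ so that $f_v(h)\le f_v(X_t)+2\eta$. With $f=(f_v+\varphi_1'')(h)$, the choice of $L$ then gives
$$\mathbb Ef\sigma_t^2\le2v\cdot y'(t)+O(\eta).$$

The joint laws of $(f,\sigma_t)$ that arise lie in a compact set, that of all laws on a fixed rectangle with $\mathbb E(\sigma-1)^2\le1/\alpha$. On this set, the mass that $\rho_\alpha[\text{law of }f]$ gives to $(-\infty,\mathbb Ef\sigma^2+\eta)$ is lower semicontinuous. It is positive by (15), and hence at least $3\delta$ for some $\delta>0$.

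For $j=\lceil\delta N\rceil$ and large $N$, regularity now gives $\partial_tW_t\le O(\eta)$. By Lemma 2, $c_j(W_1)\le O(\eta)$. Lemma 3(i) and the inequality $\psi\cdot u\le\varepsilon|\psi|^2+|u|^2/(4\varepsilon)$ give $F_\varphi\le W_1+O(\eta)$. Therefore, for every $\eta'>0$, the set
$$\Omega_{\eta'}=\Big\{x\in S^{N-1}:\ \sum_a(|h^a|-k_1)_+^2<\eta'p\Big\}$$
has index at least a positive multiple of $N$.

It remains to map $\Omega_{\eta'}$ oddly into $V(k)$. Let $k_1<k_2<k$ and $\Delta=(k_2-k_1)/2$. For $x$ on a segment from $0$ to a point of $\Omega_{\eta'}$, let $x^*$ be its projection onto the convex set $\{|Gx|_\infty\le k_2\}$, and put $d=|x-x^*|$. Then
$$x-x^*=\sum_{a\in I}b_a\xi^a,$$
where $|\xi^a\cdot x^*|=k_2$ and $b_a\,\xi^a\cdot x^*\ge0$ for $a\in I$.

For each $a\in I$, either $|h^a|\ge k_1+\Delta$ or $|\xi^a\cdot(x-x^*)|\ge\Delta$. Hence $|I|\le p(\eta'+Bd^2)/\Delta^2$. By the Gaussian bound in part 3e), there is $c>0$ such that every set of at most $cN$ rows has least singular value at least $\sqrt N/2$. So there is a constant $d_0>0$ such that $d\le d_0$ and $\eta'\le d_0^2$ imply $|b|\le2d/\sqrt N$. In that case
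$$d^2=\sum_{a\in I}b_a\,\xi^a\cdot(x-x^*)\le|b|\sqrt{\eta'p}\le3d\sqrt{\alpha\eta'} .$$
For small $\eta'$, continuity along the segment forces $d\le3\sqrt{\alpha\eta'}$ throughout. Then $x\mapsto x^*/|x^*|$ is an odd continuous map from $\Omega_{\eta'}$ into $V(k)$. Hence $\mathcal R(\alpha,k)>0$.

*c) Above the threshold:* Let $\alpha_*(k)<\alpha_1<\alpha$. We claim that there are a smooth $u(t,h)$, a continuous $\kappa(t)\ge0$ and $c>0$ such that
$$u(1,h)<u(0,0),\qquad2u_t+\sigma^2u_{hh}+\kappa(t)\big[(\sigma-1)^2-1/\alpha_1\big]\ge c\tag{16}$$
for all $t\in[0,1]$, $|h|\le k$ and $\sigma\ge0$.

Divide the left side of the second inequality by $1+\sigma^2$, so that it extends continuously to $\sigma=\infty$. Pair it with $2(u(0,0)-u(1,h))$. As $(u,\kappa)$ varies, these pairs form a convex cone of continuous functions on a compact space. Suppose that none is strictly positive. By the Hahn–Banach theorem, there are nonnegative measures $\mathsf m(dt,dh,d\sigma)$ and $\nu(dh)$, not both zero, against which every pair has nonpositive integral.

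Let $\mathsf m_i$ be the $(t,h)$-marginal of $\sigma^i(1+\sigma^2)^{-1}\mathsf m$, for $i=0,1,2$. Then, for all $u$,
$$\int u_t\,d\mathsf m_0+\frac12\int u_{hh}\,d\mathsf m_2=\int\big(u(1,h)-u(0,0)\big)\,d\nu .\tag{17}$$
Also, the time marginal of $\mathsf m_2-2\mathsf m_1+\mathsf m_0$ is at most $1/\alpha_1$ times that of $\mathsf m_0$.

Taking $u=u(t)$ shows that the time marginal of $\mathsf m_0$ is $|\nu|\,dt$. Since $\sigma^2\le2(\sigma-1)^2+2$, that of $\mathsf m_2$ is bounded by a multiple of it. Thus $\nu\ne0$, and we normalize $|\nu|=1$.

Convolve in $h$ with a centered Gaussian of variance $\varepsilon^2$, obtaining densities $n_i(t,h)$. They satisfy $n_0>0$ and $n_1^2\le n_0n_2$. Put $A=n_2/n_0$. By (17), $\partial_tn_0=\frac12\partial_h^2(An_0)$, with $\iint An_0<\infty$. The initial and final laws are the convolutions of $\delta_0$ and $\nu$ with the Gaussian.

The superposition principle [22, Theorem 2.5] states that a weakly continuous solution of a Fokker–Planck equation with integrable coefficients consists of the marginals of a solution of the corresponding martingale problem. We obtain a process with $dX=\sqrt A\,dZ$, and for almost every $t$,
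$$\mathbb E\big(\sqrt{A(t,X_t)}-1\big)^2\le\int(n_2-2n_1+n_0)\,dh\le1/\alpha_1 .$$
Moreover $\mathbb E(|X_1-X_0|-k)_+^2\le4\varepsilon^2$. Hence $e(\alpha_1,k)=0$, a contradiction. This proves (16), and by symmetrizing we may take $u$ even in $h$.

Put $W(x)=p^{-1}\sum_au(|x|^2,h^a)$. On $x^\perp$, its Hessian is
$$M(\operatorname{diag}u_{hh})+\frac2p\sum_au_t .$$
By (15), (16) and regularity, $\nabla^2W$ is positive definite on a subspace of codimension $o(N)$. This holds uniformly for $|x|<1$ and $|h|_\infty<k$.

We finish with the argument of Andreotti and Frankel [23, §7]. On the set $\Omega=\{|x|<1,\ |h|_\infty<k,\ W(x)<W(0)\}$, which omits the origin, consider
$$-\ln(W(0)-W(x))-\ln(1-|x|^2)-\sum_a\ln\big(k^2-(h^a)^2\big).$$
This function is even, proper and bounded below. Its Hessian is also positive definite on a subspace of codimension $o(N)$. A close Morse approximation shows that $\Omega/\pm$ has the homotopy type of a complex of dimension $o(N)$ [23, Theorem 3.5].

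By (16), a slight dilation toward the origin maps $V(k)$ into $\Omega$. Thus $\mathcal R(\alpha,k)=0$. By continuity this also holds at $\alpha=\alpha_*(k)$.

*d) High tolerance:* Take $\sigma=1$ until $|Z|$ reaches $k$, and $\sigma=0$ afterwards. The reflection principle gives $\alpha_*\ge1/(2\mathbb P(|Z_1|>k))$.

Conversely, write $\mathbf 1_{Z_1>k}=\mathbb P(Z_1>k)+\int_0^1n_t\,dZ_t$. Here $n_t$ is the conditional density of $Z_1$ at $k$ given $Z_t$, so
$$\mathbb En_t^2=\frac{e^{-k^2/(1+t)}}{2\pi\sqrt{1-t^2}}.$$
If $e(\alpha,k)=0$, testing $Z_1-X_1$ against this indicator yields
$$\mathbb E(Z_1-k)_+\le\alpha^{-1/2}\int_0^1(\mathbb En_t^2)^{1/2}\,dt\le C\alpha^{-1/2}k^{-3/2}e^{-k^2/4}.$$
The left side is of order $k^{-2}e^{-k^2/2}$. Both bounds on $\alpha_*$ are therefore of order $ke^{k^2/2}$. ∎

For noise reduction, $\mathcal R$ measures the design freedom that the sources leave. Any system of fewer than $r(V(k))$ odd continuous equations has a solution in $V(k)$, since otherwise $V(k)$ would map oddly to a sphere of too small a dimension. So about $\mathcal RN$ further conditions, such as exact nulls, can be imposed on the filter. They may be nonlinear and may be chosen after the sources are known.

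As for shrinking or percolation, the replica analysis of [4] predicts at high tolerance a jump of the overlap at a population of order $k\ln k\;e^{k^2/2}$. The fraction of percolating dimensions has no jump at any tolerance. It reaches zero at the algorithmic threshold, which is smaller than that predicted population by a factor of order $\ln k$.

For smooth compactly supported losses, the proof expresses almost every quantile of the limit law as a limit of the finite-dimensional values $\varphi(0)+C(\pm\varepsilon)$. A closed form remains open. The results also leave aside the first $o(N)$ min-max values, which include the critical population and the threshold for a single path from $x$ to $-x$.
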